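# True Labels Are LWE-Hard to Identify under Almost Binomial Flipping

Claude

*Autonomous unpublished manuscript*

## Abstract

*Partial-label learning* (PLL) is commonly studied in a flipping model, where each wrong label becomes a candidate independently, with a probability that depends only on that label and the true class. When these probabilities are bounded away from one, polynomially many examples determine the labels of linearly separable data. We ask whether the labels can also be *computed*. For $c$ classes and a known flipping matrix, we locate a threshold at distance about $1/c$ from the *binomial* matrix, whose off-diagonal entries all equal a constant $q\in(0,1)$. Within entrywise distance $O(1/c)$, we construct a polynomially bounded unbiased risk estimator, and stochastic gradient descent learns data with inverse-polynomial margin in polynomial time. At distance $c^{-1+\xi}$, for any fixed $\xi\in(0,1)$, the standard *learning with errors* (LWE) assumption implies that no polynomial-time algorithm can guarantee accuracy $c^{-1+\xi}$. This holds even on the training set, and even for data separable with margin $c^{-7}$.

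## 1. Introduction

In partial-label learning (Cour et al., 2011), a training instance comes with several candidate labels and the learner is not told which one is correct. The statistical side of the problem is well understood. If the labels are deterministic and no wrong label is a candidate with probability close to one, empirical risk minimization recovers the true classifier (Liu & Dietterich, 2014).

Lv et al. (2020) set out to make this recovery scalable. They proved that minimizing the smallest loss over the candidates is classifier-consistent. Because this objective is difficult to optimize, they replaced it by PRODEN, a stochastic gradient method that gradually moves weight towards the likely labels. They generated candidates by independent flips, according to a binomial or a pair flipping matrix. In many of their experiments PRODEN came close to training on the true labels, even with flipping probability $0.7$.

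Their guarantee, however, concerns an exact minimizer, and does not say that an efficient method finds it. The flipping model looks like an easy place to close this gap, since the false candidates are independent of each other and, given the class, of the instance. Suppose in addition that the flipping matrix is known and that the classes are linearly separable with a margin. Can the true labels then be identified in polynomial time?

We show that they can when the matrix is extremely close to binomial. Slightly farther away, and assuming LWE, efficient identification is in the worst case little better than picking a random candidate. Our contributions are as follows. Here $\varepsilon$ is the largest deviation of a flipping probability from a constant $q$, and the matrix is always known to the learner.

- **Hardness.** Under LWE, for $\varepsilon=c^{-1+\xi}$, no polynomial-time algorithm can guarantee accuracy $c^{-1+\xi}$ on data with margin $c^{-7}$ (Theorem 1). This covers every model, loss and optimizer. Under subexponential LWE, and allowing smaller margins, time $\exp((\varepsilon c)^{\Omega(1)})$ is necessary once $\varepsilon c$ exceeds a fixed power of $\log c$ (Theorem 2).
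- **Algorithm.** For $\varepsilon\le(1-q)/4$ we give an unbiased risk estimator for any model and loss, with weights bounded by $c^{O(1+\varepsilon c)}$. For $\varepsilon=O(1/c)$ it yields a polynomial-time learner for data with inverse-polynomial margin (Theorem 3). The exponent $-1$ in Theorem 1 is therefore optimal.

## 2. Background

This section fixes the learning problem and the computational assumption, and reviews the closest work.

### 2.1. Ordinary Multi-Class Classification

Let $(X,Y)$ take values in $\mathbb R^d\times[c]$. The distribution has *margin* $\rho$ if $\|X\|_2\le1$ and there is $W=(w_1,\dots,w_c)$ with $\|W\|_F\le1$ such that, almost surely,
$$\langle w_Y-w_j,X\rangle\ge\rho\qquad\text{for all }j\ne Y.$$
In particular, the label is a function of the instance. With ordinary labels, the multi-class perceptron learns such data in time polynomial in $c$, $d$, $1/\rho$ and the inverse error.

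### 2.2. Partial-Label Learning

A *flipping matrix* is a matrix $Q\in[0,1]^{c\times c}$ with unit diagonal. Given $(X,Y)=(x,y)$, the candidate set $S\subseteq[c]$ has law
$$P_y(S)=\prod_{j\in S}Q_{yj}\prod_{j\notin S}(1-Q_{yj}).$$
Fix a rational $q\in(0,1)$ throughout. We call $Q$ *$\varepsilon$-binomial* if $|Q_{yj}-q|\le\varepsilon$ for all $j\neq y$. Its ambiguity degree $\gamma=\max_{j\ne y}Q_{yj}$ is then at most $q+\varepsilon$.

An *instance* of the problem consists of $Q$ and a distribution of $(X,Y)$. An algorithm receives $Q$ and as many independent examples $(x_i,S_i)$ as its running time allows, and it guesses the true label of $x_1$. Its *accuracy* is the probability that the guess is correct. This measures transductive identification. Lower bounds carry over to test accuracy, since one can train on the other examples and predict at $x_1$. A uniformly random candidate has accuracy $\Theta(1/c)$ when $\varepsilon$ is small.

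In our hard instances $d\le c$, and all numbers are rationals of at most $c$ bits. Polynomial time therefore means time $c^{O(1)}$.

For separable linear classifiers, Liu & Dietterich (2014) showed that a number of examples polynomial in $c$, $d$, $1/(1-\gamma)$ and the inverse error suffices. Following Lv et al. (2020), consistent losses were derived for uniformly generated candidate sets (Feng et al., 2020) and for independent label-specific flips (Wen et al., 2021). These results concern risk minimizers, not running time. When the law of the candidates is known, one can correct a loss by a left inverse of that law (Cid-Sueiro, 2012; van Rooyen & Williamson, 2018). The cost depends on the size of the inverse, which we bound in Section 4.

The closest lower bound is due to Diakonikolas et al. (2025a). They proved that statistical query (SQ) algorithms need complexity $d^{\Omega(c)}$ to reach error $O(1/c)$ from partial labels. Their inputs are Gaussian, and their candidate sets omit a single label, so the ambiguity degree tends to one. Diakonikolas et al. (2025a;b) also proved SQ lower bounds for multi-class random classification noise. Our inputs are not Gaussian. On the other hand, our bounds apply to all efficient algorithms, to independent flips with arbitrarily small constant ambiguity, and to accuracies that tend to zero.

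### 2.3. Learning with Errors

Let $\mathcal N_n$ be the centered Gaussian of variance $n$, rounded to the nearest integer, and draw a secret $s\sim\mathcal N_n^{\,n}$. The problem $\mathrm{LWE}(n,p)$ is to distinguish independent samples
$$(\bar a,\ \langle\bar a,s\rangle+e \bmod p),\qquad \bar a\text{ uniform in }\mathbb Z_p^n,\quad e\sim\mathcal N_n,$$
from uniform samples. This is the problem of Regev (2009), in the short-secret form of Applebaum et al. (2009). We use two standard assumptions.

**Assumption 1 (LWE).** For every constant $C\ge2$, with $p$ the first prime above $n^C$, polynomial-size circuits have advantage $n^{-\omega(1)}$ on $\mathrm{LWE}(n,p)$.

**Assumption 2 (subexponential LWE).** There is $\alpha_0\in(0,1)$ such that, for large $n$ and with $p$ the first prime above $2^{n^{\alpha_0}}$, circuits of size $2^{n^{\alpha_0}}$ have advantage at most $2^{-n^{\alpha_0}}$ on $\mathrm{LWE}(n,p)$.

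Lattice assumptions have given hardness for intersections of halfspaces (Klivans & Sherstov, 2009; Tiegel, 2024), and we borrow the use of quadratic features from that work. They have also given hardness for halfspaces with instance-dependent noise (Diakonikolas et al., 2022). That paper moves LWE to the torus and, following Diakonikolas & Kane (2022), mixes periodic distributions with different spacings. Our random dilation is a relative of this device. The additional difficulty here is that the candidate set must be independent of the instance given the class.

## 3. Hardness of Identifying True Labels

We first construct flipping matrices whose candidate sets conceal certain statistics of the label. We then show that such matrices make identification hard.

### 3.1. Hiding Matrices

Write $\|\cdot\|$ for the total mass of the absolute value of a signed measure. Consider disjoint *blocks* $\mathcal Y_1,\dots,\mathcal Y_B\subseteq[c]$ of a common size $K$. Within each block, give the labels distinct *positions* $z_y\in\{1/K,2/K,\dots,1\}$ and positive *weights* $\beta_y$ that sum to one.

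We say that $Q$ is *$(B,M,\delta,\pi)$-hiding* if there are such blocks, positions and weights, and a mixture $\Pi$ of at most $c$ product distributions on subsets of $[c]$, such that
$$\Big\|\sum_{y\in\mathcal Y_b}\beta_y z_y^{\,l}P_y-\frac{\Pi}{l+1}\Big\|\le\delta\qquad(b\in[B],\ 0\le l<M),\tag{1}$$
$$\beta_yP_y(S)\le\pi\,\Pi(S)\qquad(y\in\textstyle\bigcup_b\mathcal Y_b,\ S\subseteq[c]).\tag{2}$$
All these objects are to be specified by rationals of at most $c$ bits.

For $l=0$, Eq. (1) says that every block produces nearly the same law of candidate sets. For $l\ge1$, it says that the low moments of the position hardly change when $S$ is observed. Eq. (2) says that $S$ alone does not single out a label. Two constructions achieve this.

**Lemma 1.** *Let $\varepsilon\in(0,1)$ be a rational of $O(\log c)$ bits and let $K=\lfloor c/B\rfloor$ satisfy $q\varepsilon K\ge1$. For large $c$, there is an $\varepsilon$-binomial matrix with ambiguity degree at most $q$ that is $(B,1,2e^{-q\varepsilon K},2\varepsilon)$-hiding.*

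**Lemma 2.** *Fix $\xi\in(0,1)$ and integers $D,M\ge1$. For every large $B$ there is $c$ with $B^{2/\xi}\le c\le B^{O(1)}$, and a $c^{-1+\xi}$-binomial matrix on $c$ classes that is $(B,M,c^{-D},c^{-1+\xi})$-hiding.*

Lemma 2 rests on repeated cancellation. Averaging over a large group of labels leaves a small error in Eq. (1). This error is a derivative of a product distribution with respect to its flipping probabilities. It can therefore be cancelled by rarer groups of labels with slightly different probabilities. Their errors are cancelled by still rarer groups, and so on. The proofs are in Appendices A and B.

### 3.2. Computational Lower Bounds

The next lemma converts a hiding matrix into a hard instance.

**Lemma 3.** *Fix $M\ge 1$. Let $n$ be large, let $B=4n^3$, and let $Q$ be $(B,M,\delta,\pi)$-hiding. Let $1/\Delta$ be an integer that is at least $c^2$. Suppose an algorithm with running time $T\ge c$ has accuracy at least $\eta$ on all instances with matrix $Q$, dimension at most $B^2$, margin $\Delta^2/c^3$ and $O(\log(1/\Delta))$-bit coordinates. Then a circuit of size $\mathrm{poly}(T,1/\Delta,\log p)$ solves $\mathrm{LWE}(n,p)$ with advantage at least*
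$$\frac{\eta-\pi}{B}-T\cdot O\Big(\delta+(\Delta c^{5/3})^M+\frac{c}{p\Delta}+e^{-\Omega(n)}\Big).\tag{3}$$

The instance contains one LWE sample per block. The position of a label from that block is added to the sample as a tiny offset, and the sample is then dilated by a random factor close to one.

If the sample does not wrap around the modulus, a linear function of it still reveals the offset. If it does wrap around, the dilation erases the offset, except for a dependence that is nearly polynomial and is neutralized by Eq. (1). The true label comes from the first block that is not erased. Later blocks carry dummy offsets, so the instance does not disclose false candidates. Independent secrets for the blocks allow a hybrid argument from the last block to the first. The proof is in Appendix C.

Combining Lemmas 2 and 3 gives the main result.

**Theorem 1.** *Suppose Assumption 1 holds, and fix $\xi\in(0,1)$. For every polynomial-time algorithm there are infinitely many $c$ for which it has accuracy less than $c^{-1+\xi}$ on some instance with $c$ classes, dimension $d\le c^{\xi}$, margin $c^{-7}$, and a known $c^{-1+\xi}$-binomial flipping matrix.*

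These instances have deterministic labels and ambiguity degree at most $q+o(1)$. They can be learned in polynomial time from ordinary labels, and from polynomially many partial labels if time is unlimited. Yet no polynomial-time method, PRODEN included, can guarantee to identify a constant fraction of the training labels.

With smaller margins, the lower bound becomes quantitative.

**Theorem 2.** *Under Assumption 2 there is $\alpha>0$ such that the following holds for all large $c$. Let $\lambda$ be an integer with $(\ln c)^{1/\alpha}\le\lambda\le c/3$, and let $\varepsilon=\lambda/c$. No algorithm with running time $\exp(\lambda^\alpha)$ has accuracy $3\varepsilon$ on all instances with $d\le c$, margin $\exp(-16\lambda^\alpha)$, and a known $\varepsilon$-binomial matrix of ambiguity degree at most $q$.*

Keeping one random candidate turns partial labels into noisy labels. This gives a cryptographic counterpart of the SQ bounds for random classification noise mentioned in Section 2.2.

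**Corollary 1.** *Suppose Assumption 1 holds, and fix $\xi\in(0,1)$ and $r>1$. Let the observed label be $j$ with a known probability $\Lambda_{yj}$ when the true label is $y$, independently of the instance, where $\Lambda_{yy}\ge r\Lambda_{yj}$ for all $j\neq y$. No polynomial-time algorithm predicts the true label with probability $c^{-1+\xi}$ on all such problems with $d\le c$ and margin $c^{-7}$.*

The three statements are proved in Appendix D.

## 4. Solution below the Threshold

We now show that matrices closer to binomial admit stochastic optimization. We construct functions $f_1,\dots,f_c$ of the candidate set such that
$$\mathbb E_{S\sim P_y}f_i(S)=\mathbb I(i=y).\tag{4}$$
Then $\sum_if_i(S)\,\ell(g(X),i)$ is an unbiased estimator of the ordinary risk, for every model $g$ and loss $\ell$.

Let $Q$ be $\varepsilon$-binomial with $\varepsilon'=\varepsilon/(1-q)\in(0,1/4]$, and define
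$$t_j(S)=\frac{\mathbb I(j\in S)-q}{1-q},\qquad \tilde Q_{yj}=\mathbb E_{P_y}t_j=\frac{Q_{yj}-q}{1-q}.$$
We avoid inverting all of $\tilde Q$ by inverting small principal submatrices and multiplying the results. For a label $i$, split $[c]\setminus\{i\}$ into as few groups as possible of size at most $\lfloor1/(4\varepsilon')\rfloor$. For each group $A$ solve $\tilde Q_{AA}u^A=\mathbf 1$, and put
$$f_i(S)=\prod_A\frac{1-\sum_{j\in A}u^A_jt_j(S)}{1-\sum_{j\in A}u^A_j\tilde Q_{ij}}.\tag{5}$$

For linear models we use the hinge loss $\ell(W;x,i)=\max_j\{\mathbb I(j\ne i)+\langle w_j-w_i,x\rangle/\rho\}$. Let
$$V=\Big(\frac{4c}{1-q}\Big)^{1+8\varepsilon c/(1-q)}.$$

> **Algorithm 1.** *Input:* $Q$, $\rho$, and $m$ partially labeled examples.
> 1. Set $W=0$.
> 2. For each example $(x,S)$, subtract $\frac{\rho}{cV\sqrt{2m}}\sum_if_i(S)\,\partial\ell(W;x,i)$ from $W$, where $\partial\ell$ is a subgradient, and project onto $\|W\|_F\le1$.
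> 3. Output the average of the $m$ points at which subgradients were taken.

**Theorem 3.** *Let $Q$ be a known $\varepsilon$-binomial matrix with $0<\varepsilon\le(1-q)/4$. The functions in Eq. (5) are computable in polynomial time, satisfy Eq. (4), and obey $|f_i|\le V$. On data with margin $\rho$, the classifier returned by Algorithm 1 has expected error at most $\sqrt2\,cV/(\rho\sqrt m)$.*

The proof is in Appendix E. For $\varepsilon=O(1/c)$ we have $V=c^{O(1)}$, so accuracy $1-o(1)$ is reached in polynomial time at the margin of Theorem 1. Appendix F shows, with no computational assumption, that solutions of Eq. (4) can require size exponential in $\varepsilon c$.

## 5. Conclusion

We studied whether true labels can be identified efficiently when candidates are flipped independently according to a known matrix. For linearly separable data with inverse-polynomial margin, this is possible within distance $O(1/c)$ of binomial flipping. Under LWE, the accuracy that can be guaranteed falls to nearly chance level at distance $c^{-1+\xi}$. Small ambiguity alone therefore cannot explain the success of progressive identification.

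The hard instances have many classes, uneven class frequencies and artificial features. They do not settle the problem for a fixed number of classes or for a natural input distribution.

---

# Supplementary Material

Implicit constants may depend on $q,\xi,D,M$. We write $\Pi_b=\sum_{y\in\mathcal Y_b}\beta_yP_y$.

## A. Proof of Lemma 1

Choose $B$ disjoint ordered blocks of size $K$, with arbitrary distinct positions in each. Let $\Pi$ include every label independently with probability $q$. Draw $S\sim\Pi$ and *mark* each element of $S$ independently with probability $\varepsilon$.

For $y$ in a block, let $P_y$ be the law of $S$ given that $y$ is the first marked label of that block. This event constrains the labels separately, so $P_y$ is a product distribution. It includes $y$ with probability one, each earlier label of the block with probability
$$\frac{q(1-\varepsilon)}{1-q\varepsilon}\in[q-\varepsilon,q],$$
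and every other label with probability $q$. Labels outside the blocks receive binomial rows. The resulting matrix is $\varepsilon$-binomial and has ambiguity degree at most $q$.

Let $\beta_y$ be the probability that $y$ is the first marked label of its block, given that the block has a mark. Then $\Pi_b$ is the law of $S$ given that block $b$ has a mark. This event fails with probability at most $e^{-q\varepsilon K}\le1/2$. Hence $\|\Pi_b-\Pi\|\le2e^{-q\varepsilon K}$, and
$$\beta_yP_y(S)\le2\Pr(S,\ y\text{ is marked})\le2\varepsilon\,\Pi(S).\qquad\square$$

## B. Proof of Lemma 2

**Parameters.** Put
$$A=\lceil8/\xi\rceil,\qquad L=2(A+1)D+1,\qquad \tau=B^{L+2},\qquad N=\tau^A.$$
Solving a Vandermonde system gives rational constants $\nu_0,\dots,\nu_L$ with
$$\sum_{i=0}^L\nu_i\,i^r=\mathbb I(r=1)\qquad(0\le r\le L),\tag{6}$$
where $0^0=1$.

Take a complete rooted tree of depth $L$ in which every internal node has $J=BM(L+1)$ children. The children are indexed by triples $(b,l,i)$ with $b\in[B]$, $0\le l<M$ and $0\le i\le L$. Number the nodes $1,\dots,G$, so that $G=O(B^L)$. Give node $g$ a mass $m_g$ proportional to $\tau^{-\mathrm{depth}(g)}$, with $\sum_gm_g=1$. For large $B$, the leaves have total mass at most $(J/\tau)^L\le\tau^{-L/2}$.

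The labels are the triples $y=(b,g,t)\in[B]\times[G]\times[N]$. Label $y$ lies in block $b$ and has position $z_y=((t-1)G+g)/(GN)$. Let $I_{b,g}$ be the set of the $N$ labels with given $b$ and $g$. It has one position in each interval $((t-1)/N,t/N]$. Since $c=BGN$, for large $B$ we have
$$N\le c\le\tau N=\tau^{A+1},\qquad B^2\le\tau^8\le c^\xi.\tag{7}$$

**Weights.** Set $e_{b,g,l}=-\nu_i/\tau$ if $g$ is the $(b,l,i)$-child of its parent for some $i$, and $e_{b,g,l}=0$ otherwise. We choose $p_y\in(0,2/N]$ such that
$$\sum_{y\in I_{b,g}}p_yz_y^{\,l}=\frac1{l+1}+e_{b,g,l}\qquad(0\le l<M).\tag{8}$$

To do so, write $p_y=(1+\sum_{r<M}\theta_rz_y^r)/N$ on $I_{b,g}$. Then Eq. (8) is a linear system for $\theta$. Its matrix is within $O(1/N)$ of the invertible Hilbert matrix $(1/(l+r+1))_{l,r<M}$, and its right-hand side is $O(1/\tau)$. Thus $\theta=O(1/\tau)$, which gives the required range of $p_y$.

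Define $\beta_y=m_gp_y$ for $y\in I_{b,g}$. Since $\sum_i\nu_i=0$, these weights sum to one on each block.

**The matrix.** Let $\chi_y(S)=\mathbb I(y\in S)/q-1$, and define
$$F_{b,g,l}(x)=\prod_{y\in I_{b,g}}\big(1+x\,p_yz_y^{\,l}\chi_y\big).$$
This is a polynomial in $x$ whose coefficients are functions of $S$.

We attach a product distribution $U_g$ to every node. At the root, each label is included with probability $q$. If $g'$ is the $(b,l,i)$-child of $g$, put
$$U_{g'}=U_g\cdot F_{b,g,l}(i\tau^2).$$
By induction, $U_g$ differs from the root distribution only on labels attached to proper ancestors of $g$. In particular, the labels of $I_{b,g}$ have probability $q$ under $U_g$. The multiplication changes the probability of such a label $y$ to $q+(1-q)\,i\tau^2p_yz_y^{\,l}$ and changes nothing else. Each label is changed at most once along a path. So every $U_g$ is a product distribution with probabilities in $[q,\,q+2L\tau^2/N]$.

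Define
$$P_y=U_g\cdot(1+\chi_y)\quad(y\in I_{b,g}),\qquad\Pi=\sum_gm_gU_g.$$
Thus $P_y$ is $U_g$ with $y$ forced into the set. These laws form a flipping matrix. By Eq. (7), its deviation from $q$ is at most $2L\tau^3/c\le c^{-1+\xi}$. Moreover,
$$\beta_yP_y\le\frac{2}{qN}\,m_gU_g\le\frac{2\tau}{qc}\,\Pi\le c^{-1+\xi}\,\Pi,$$
which is Eq. (2). All the defining numbers are rationals of $O(\log c)$ bits.

**Cancellation.** Fix $b,l$ and abbreviate $F_g=F_{b,g,l}$. By Eq. (8),
$$\sum_{y\in\mathcal Y_b}\beta_yz_y^{\,l}P_y-\frac{\Pi}{l+1}=\sum_gm_gU_g\big(F_g'(0)+e_{b,g,l}\big).$$
Assign each nonzero term $m_gU_ge_{b,g,l}$ to the parent of $g$. The right-hand side becomes
$$\sum_{g\text{ internal}}m_gU_g\Big(F_g'(0)-\tau^{-2}\sum_i\nu_iF_g(i\tau^2)\Big)+\sum_{g\text{ leaf}}m_gU_gF_g'(0).\tag{9}$$

Let $C_r$ be the coefficient of $x^r$ in $F_g$. Under $U_g$, the variables $\chi_y$ for $y\in I_{b,g}$ are independent and centered, with variance at most $1/q$. Distinct products of them are orthogonal, so
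$$\mathbb E_{U_g}C_r^2\le\Big(\frac1q\sum_{y\in I_{b,g}}p_y^2\Big)^r\le\Big(\frac4{qN}\Big)^r.$$

By Eq. (6), all terms of degree at most $L$ cancel inside the parentheses in Eq. (9). The remaining terms have $L^1(U_g)$ norm at most
$$\tau^{-2}\sum_i|\nu_i|\sum_{r>L}\Big(\frac{2L\tau^2}{\sqrt{qN}}\Big)^r=O(\tau^{-2L}),$$
because $\sqrt N\ge\tau^4$. The leaves contribute at most their total mass, since $\mathbb E_{U_g}|C_1|\le1$. Hence the measure in Eq. (9) has norm $O(\tau^{-L/2})=O(\tau^{-(A+1)D-1/2})$. For large $B$ this is at most $c^{-D}$, which proves Eq. (1). $\square$

## C. Proof of Lemma 3

Put $\sigma=1/(16K)$ and $\kappa=\Delta n^5/\sigma$. Since $4n^3K\le c$, we have
$$\kappa\le4\Delta n^2c\le2\Delta c^{5/3}\le1.$$
Call $s\in\mathbb Z^n$ a *key* if $0<\|s\|_1\le n^2$. An LWE secret is a key except with probability $e^{-\Omega(n)}$. We represent $\mathbb R/\mathbb Z$ by $[-1/2,1/2)$. For $v=(a,u)\in\mathbb R^n\times\mathbb R$, write $h_s(v)=u-\langle s,a\rangle$.

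### C.1. Encoding a Label

A *raw sample with offset $\mu$* is a vector $v^0=(a,u)$, where $a$ is uniform on $[-1/2,1/2)^n$ and $u=\langle s,a\rangle+\mu \bmod 1$. Then $h_s(v^0)=j+\mu$ for an integer $j$, called the *carry*. Each coordinate of $v^0$ is uniform, because $s$ is a nonzero integer vector.

By rescaling fixed splines, choose two piecewise polynomial $C^M$ functions:

- a cutoff $\phi:\mathbb R\to[0,1]$, equal to $1$ for $|t|\le1/2-n^{-4}$ and to $0$ for $|t|\ge1/2$, with $\phi^{(r)}=O(n^{4r})$ for $r\le M$;
- a probability density $\psi$ supported on $[1,1+\sigma]$, with $\psi^{(r)}=O(\sigma^{-r-1})$ for $r\le M$.

Let $\Phi(v)=\prod_{i=1}^{n+1}\phi(v_i)$. To *mask* $v^0$, output $Rv^0$ with probability $\Phi(v^0)$, where $R\sim\psi$ is independent. Otherwise output the *blank* $(0,1)$. Masking does not use the key.

Let $\zeta$ be uniform on $[0,\sigma]$. An *encoding* of $y$ is a masked raw sample with offset $\Delta(z_y+\zeta)$. It is *active* if its carry is zero and it is not blank. A *dummy* is a masked raw sample with offset $1/2+\Delta\zeta$. From these definitions,
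$$\begin{aligned}&|h_s(v)-\Delta z_y|\le3\sigma\Delta&&\text{for an active encoding of }y,\\ &|h_s(v)|\ge1/3&&\text{for an inactive encoding or a dummy.}\end{aligned}\tag{10}$$

An encoding is active with probability at least $1/(4n^2)$. Indeed, $\langle s,a\rangle$ has a symmetric unimodal density supported on an interval of length at most $n^2$. So with probability at least $1/(2n^2)$ we have $|\langle s,a\rangle|<1/4$, which makes the carry zero. A blank has probability at most $2(n+1)n^{-4}$.

Let $E_y$ be the law of an encoding of $y$ restricted to the event that it is inactive. This is a measure of mass at most one.

**Lemma 4.** *For every key there are signed measures $\Gamma_0,\dots,\Gamma_{M-1}$ of norm $O(1)$, not depending on $y$, such that $\|E_y-\sum_{l<M}z_y^{\,l}\Gamma_l\|=O(\kappa^M)$.*

*Proof.* First fix an offset $\mu\in[0,2\Delta]$, and consider the non-blank outputs with carry $j\ne0$. Put $\theta=1+\mu/j$, and substitute
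$$a=\theta a',\qquad R'=\theta R,\qquad v'=(a',\langle s,a'\rangle+j).$$
Then $v^0=\theta v'$, and the output is $R'v'$. As a function of $(j,a',R')$, the output does not involve $\mu$. The dependence on $\mu$ lies entirely in the density of $(a',R')$ on this event, which is
$$\Psi_j(\mu;a',R')=\theta^{n-1}\,\Phi(\theta v')\,\psi(R'/\theta).$$

We have $|\theta-1|\le1/n$ and $|d\theta/d\mu|\le1$, and the coordinates of $v'$ are at most one in absolute value on the support. The product rule therefore gives
$$|\partial_\mu^r\Psi_j|=O\big(\sigma^{-1}(n^5/\sigma)^r\big)\qquad(r\le M).$$
These derivatives vanish unless $\theta v'$ lies in $[-1/2,1/2]^{n+1}$ and $R'/\theta\in[1,1+\sigma]$. That set has volume $\theta^{1-n}\sigma\Pr_\mu(\text{carry}=j)$. Summing over $j$,
$$\sum_{j\ne0}\iint|\partial_\mu^r\Psi_j|\,da'\,dR'=O\big((n^5/\sigma)^r\big),$$
uniformly in $\mu$.

The probability of a blank is $1-\int\prod_{i\le n}\phi(a_i)\,\tilde\phi(\langle s,a\rangle+\mu)\,da$, where $\tilde\phi$ is the $1$-periodic extension of $\phi$ from $[-1/2,1/2]$. Its $r$-th derivative is $O(n^{4r})$.

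Apply Taylor's formula with integral remainder at $\mu=0$. The inactive part of the law equals $\sum_{r<M}(\mu/\Delta)^r\Gamma_r'$ up to an error of norm $O(\kappa^M)$, where $\|\Gamma'_r\|=O(\kappa^r)=O(1)$. Substituting $\mu/\Delta=z_y+\zeta$ and averaging over $\zeta$ proves the lemma. $\square$

### C.2. The Hard Distribution

Fix keys $s_1,\dots,s_B$. Generate an example as follows.

1. For $b=1,2,\dots,B$, draw $y_b\in\mathcal Y_b$ according to $\beta$, and let $v_b$ be an encoding of $y_b$ under $s_b$. Stop at the first active encoding.
2. If this occurs in block $b$, set $Y=y_b$. Fill each later block with a dummy under its own key.
3. Draw $S\sim P_Y$.

We condition on some encoding being active. This fails with probability at most $(1-1/(4n^2))^B\le e^{-n}$.

Round all coordinates of the $v_b$ to multiples of $\Delta\sigma/(2n^2)$. This changes each $h_{s_b}(v_b)$ by at most $\sigma\Delta$. Define
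$$X=n^{-3}\big(1,\ (v_b,\ v_b\otimes v_b)_{b\in[B]}\big).$$
The dimension is $d=1+B(n+1)(n+2)\le\min(B^2,n^6)$, so $\|X\|_2\le1$. The coordinates have $O(\log(1/\Delta))$ bits. Given $(X,Y)$, the set $S$ has law exactly $P_Y$.

Give a label $y\in\mathcal Y_b$ the score $-(h_{s_b}(v_b)-\Delta z_y)^2$, and give labels outside the blocks the score $-1$. Each score is a linear function of $X$ with coefficient norm at most $2n^7$. By Eq. (10), the true label scores at least $-(\Delta/4K)^2$, and every other label scores at most $-(3\Delta/4K)^2$. Using $K\le c/(4n^3)$, the margin is at least
$$\frac{\Delta^2/(2K^2)}{2n^7\sqrt c}\ge\frac{4\Delta^2}{n\,c^{5/2}}\ge\frac{\Delta^2}{c^3}.$$
The algorithm therefore has accuracy at least $\eta$ on this distribution, for every choice of keys.

### C.3. Drawing the Candidate Set First

Consider the following *simulation*. Draw $S\sim\Pi$. Independently for every $b$, draw $y_b\in\mathcal Y_b$ from
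$$\mathrm{post}_b(y\mid S)=\beta_yP_y(S)/\Pi_b(S),$$
with an arbitrary choice if $\Pi_b(S)=0$. Encode $y_1,y_2,\dots$ until an encoding is active, call that label $Y$, and fill the later blocks with dummies. If no encoding is active, $Y$ is undefined.

**Lemma 5.** *The laws of $(v_1,\dots,v_B,S,Y)$ under the simulation and under the hard distribution are at total variation distance $O(B(\delta+\kappa^M))+e^{-n}$.*

*Proof.* For $0\le b\le B$, let process $b$ run step 1 of Section C.2 on the first $b$ blocks. If one of them is active, it finishes with steps 2 and 3. Otherwise it draws an independent $S\sim\Pi$ and continues as the simulation does. Process $0$ is the simulation, and process $B$ is within $e^{-n}$ of the hard distribution.

Processes $b-1$ and $b$ differ only when the first $b-1$ encodings are inactive, so condition on such values of these encodings. In process $b-1$, replace the law of $(y_b,S)$ by $\beta_yP_y(S)$. By Eq. (1) with $l=0$, this costs at most $\delta$. The two processes now agree on the event that block $b$ is active.

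On the event that it is inactive, the two laws of $(S,v_b)$ are
$$\sum_{y\in\mathcal Y_b}\beta_yP_y\otimes E_y\qquad\text{and}\qquad\Pi\otimes\sum_{y\in\mathcal Y_b}\beta_yE_y.$$
Let $\bar\Gamma=\sum_{l<M}\Gamma_l/(l+1)$, with $\Gamma_l$ given by Lemma 4 for the key $s_b$. By Lemma 4 and Eq. (1), the first law is within $O(\delta+\kappa^M)$ of $\Pi\otimes\bar\Gamma$. Summing out $S$ shows that $\sum_y\beta_yE_y$ is equally close to $\bar\Gamma$. So the second law is also within $O(\delta+\kappa^M)$ of $\Pi\otimes\bar\Gamma$.

Both processes generate the remaining variables from $S$ in the same way. Adding the errors over $b$ proves the lemma. $\square$

### C.4. The Distinguisher

Define games $0,\dots,B$. In game $b$, draw independent LWE secrets and run the simulation to produce the at most $T$ examples that the algorithm reads. In blocks $b+1,\dots,B$, however, replace every raw sample by an independent uniform point of $[-1/2,1/2)^{n+1}$ before masking. The algorithm *wins* if its guess is one of the labels $y_1,\dots,y_B$ drawn for the first example.

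In game $B$, the true label is on this list whenever it is defined. By Lemma 5, the winning probability is at least
$$\eta-TB\cdot O(\delta+\kappa^M+e^{-\Omega(n)}).$$

In game $0$, the instances are independent of the candidate sets and of the lists. Given the algorithm's view, a guess $y\in\mathcal Y_b$ wins with probability $\mathrm{post}_b(y\mid S)$, where $S$ is the first candidate set. By Eq. (2),
$$\Pi(S)\,\mathrm{post}_b(y\mid S)\le\beta_yP_y(S)+|\Pi(S)-\Pi_b(S)|\le\pi\Pi(S)+\sum_{b'}|\Pi(S)-\Pi_{b'}(S)|.$$
Summing over $S$ bounds the winning probability by $\pi+B\delta$. Hence, for some $b$, the winning probabilities in games $b$ and $b-1$ differ by at least
$$\frac{\eta-\pi}B-T\cdot O(\delta+\kappa^M+e^{-\Omega(n)}).\tag{11}$$

The distinguisher for this $b$ draws the candidate sets and the lists itself. It also draws $s_1,\dots,s_{b-1}$ and generates the first $b-1$ blocks. It therefore knows whether one of them is active, and can draw the appropriate offset $\mu$ for block $b$. The blocks after $b$ are masked uniform points, so it never needs to know whether block $b$ is active.

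For block $b$ of each example, it takes a fresh challenge sample $(\bar a,\bar u)$ and a uniform $(\omega,\omega_0)\in[0,1)^{n+1}$. It uses the raw sample
$$a=\frac{\bar a+\omega}p \bmod 1,\qquad u=\frac{\bar u+\omega_0}p+\mu \bmod 1.$$
It accepts if the algorithm wins.

If the challenge is uniform, then $(a,u)$ is uniform and independent of $\mu$, and we obtain game $b-1$. If the challenge has secret $s$, then $a$ is uniform and
$$u=\langle s,a\rangle+\mu+e' \bmod 1,\qquad e'=\frac{e+\omega_0-\langle s,\omega\rangle}p.$$
Here $|e'|\le3n^2/p$ except with probability $e^{-\Omega(n)}$.

We finish with the standard noise-flooding argument. Conditionally on everything else, $\mu$ is uniform on an interval of length $\Delta\sigma$. Adding $e'$ therefore changes its law by at most $3n^2/(p\Delta\sigma)\le c/(p\Delta)$ in total variation. So we obtain game $b$ up to an error of $T(c/(p\Delta)+e^{-\Omega(n)})$. Together with Eq. (11) and $\kappa\le2\Delta c^{5/3}$, this gives Eq. (3).

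It remains to bound the size of the circuit. The index $b$ and the hiding data are hard-wired. Sampling from $\Pi$ and from the posteriors takes $\mathrm{poly}(c)$ operations. The continuous variables enter only through carries, masking decisions and rounded coordinates. The quantities that are compared or rounded have densities bounded by $\mathrm{poly}(c,1/\Delta)$. Arithmetic with $\mathrm{poly}(n,\log(1/\Delta),\log p)$ bits therefore reproduces each example up to error $e^{-n}$. Fixing the random coins gives a circuit of the stated size. $\square$

## D. Proofs of Theorems 1 and 2 and Corollary 1

**Theorem 1.** Let the algorithm run in time $T=c^C$ for an integer $C\ge1$, and suppose it has accuracy $\eta=c^{-1+\xi}$ on the stated instances for all large $c$.

For large $n$, put $B=4n^3$. Apply Lemma 2 with $\xi/2$ in place of $\xi$, with $D=C+3$ and with $M=3(C+3)$. Then $c=n^{O(1)}$, $B^2\le c^\xi$ and $\pi=c^{-1+\xi/2}$. Take $\Delta=c^{-2}$, so that the margin in Lemma 3 is $c^{-7}$. Let $p$ be the first prime above $n^{C'}$, where $C'$ is a constant with $n^{C'}\ge c^{C+6}$.

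Each of the four error terms in Eq. (3) is $O(c^{-C-3})$, while $(\eta-\pi)/B\ge c^{-2}$. We obtain circuits of size $n^{O(1)}$ with advantage at least $c^{-2}-O(c^{-3})\ge n^{-O(1)}$. This contradicts Assumption 1. $\square$

**Theorem 2.** Put $\alpha=\alpha_0/8$, $n=\lfloor\lambda^{1/7}\rfloor$, $B=4n^3$ and $T=\exp(\lambda^\alpha)$. Then $c\le T=2^{o(n^{\alpha_0})}$, and $B^2\le\lambda\le c$ for large $c$.

Since $q\varepsilon\lfloor c/B\rfloor\ge q\lambda/(2B)\ge n$, Lemma 1 gives a $(B,1,2e^{-n},2\varepsilon)$-hiding matrix. Take $\Delta=\lceil T\rceil^{-6}$, so that $\Delta^2/c^3\ge T^{-16}$. Take $p$ as in Assumption 2.

Each error term in Eq. (3) is $O(T^{-4})$. Accuracy $3\varepsilon$ would therefore give a circuit of size $T^{O(1)}$ with advantage at least $\varepsilon/B-O(T^{-3})\ge1/(2T)$. This contradicts Assumption 2. $\square$

**Corollary 1.** Choose $q<1/r$. Given an instance of Theorem 1, replace each candidate set by a uniformly random element of it. The resulting noise matrix is $\Lambda_{yj}=\mathbb E_{P_y}[\mathbb I(j\in S)/|S|]$, which dynamic programming computes from $Q$ in polynomial time. Since the flips are independent, for $j\ne y$ and large $c$,
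$$\Lambda_{yj}=Q_{yj}\,\mathbb E_{P_y}\big[1/|S|\ \big|\ j\in S\big]\le Q_{yj}\,\mathbb E_{P_y}[1/|S|]=Q_{yj}\Lambda_{yy}\le\Lambda_{yy}/r.$$
A polynomial-time learner for these noisy labels would thus contradict Theorem 1. $\square$

## E. Proof of Theorem 3

The matrix $\tilde Q$ has unit diagonal, and its other entries are at most $\varepsilon'$ in absolute value. For a group $A$, the absolute row sums of $\tilde Q_{AA}-I$ are at most $|A|\varepsilon'\le1/4$. Hence $u^A$ exists and $\|u^A\|_\infty\le4/3$. Since $i\notin A$, each denominator in Eq. (5) is at least $1-\frac43|A|\varepsilon'\ge2/3$.

The factors in Eq. (5) depend on disjoint sets of labels, so they are independent under $P_y$. Therefore
$$\mathbb E_{P_y}f_i=\prod_A\frac{1-\sum_{j\in A}u^A_j\tilde Q_{yj}}{1-\sum_{j\in A}u^A_j\tilde Q_{ij}}.$$
If $y=i$, every factor equals one. Otherwise the factor of the group containing $y$ vanishes, by the definition of $u^A$. This proves Eq. (4).

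Since $|t_j|\le1/(1-q)$, each factor of $f_i$ is at most $\frac32+\frac{2|A|}{1-q}\le\frac{4c}{1-q}$ in absolute value. Since $\lfloor1/(4\varepsilon')\rfloor\ge1/(8\varepsilon')$, there are at most $1+8\varepsilon'c$ groups. Thus $|f_i|\le V$. Evaluating $f_i$ requires only the solution of these linear systems and a product.

The risk $\mathcal R(W)=\mathbb E\,\ell(W;X,Y)$ is convex, is at least the classification error, and vanishes at the separator, which lies in the unit ball. By Eq. (4), the direction used in Algorithm 1 is an unbiased subgradient of $\mathcal R$. Its norm is at most $G=\sqrt2\,cV/\rho$.

Projected stochastic subgradient descent on the unit ball, started at zero with step size $1/(G\sqrt m)$, has expected excess risk at most $G/\sqrt m$ at the averaged iterate (Shalev-Shwartz & Ben-David, 2014, Theorem 14.8 and Section 14.4.1). This is the stated bound. $\square$

## F. Supplementary Theorem on Section 4

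**Theorem 4.** *Let $\varepsilon\in(0,1)$ satisfy $q\varepsilon\lfloor c/2\rfloor\ge1$. There is an $\varepsilon$-binomial matrix for which every solution of Eq. (4) has*
$$\max_{i,S}|f_i(S)|\ge\frac{q\varepsilon}4\,e^{q\varepsilon\lfloor c/2\rfloor}.$$

*Proof.* Use the construction of Appendix A with $B=2$, and let $i$ be the first label of block $1$. Then $\beta_i\ge q\varepsilon$. By Eq. (4),
$$\beta_i=\mathbb E_{\Pi_1}f_i-\mathbb E_{\Pi_2}f_i\le\|\Pi_1-\Pi_2\|\max_S|f_i(S)|\le4e^{-q\varepsilon\lfloor c/2\rfloor}\max_S|f_i(S)|.\qquad\square$$
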